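\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newdefinition{Definition}{Definition}
\newdefinition{Remark}{Remark}
\newdefinition{Example}{Example}
\newdefinition{Algorithm}{Algorithm}
\newproof{proof}{Proof}
\newcommand{\Syn}{\mathrm{Syn}}
\newcommand{\Su}{\Sigma_{uc}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Existence Theorem for Bisimilarity
Enforcing Supervisors with Deterministic Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Sun, Lin and Chen: when
all events are observed, a nondeterministic plant can be supervised to
be bisimilar to a deterministic specification if and only if the
specification is synchronously simulation-based controllable. Both sides
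of the equivalence are read as conditions on the ready sets of states
reached by a common string. The theorem then reduces to the fact that
the set equation $P\cap Z=K$ has a solution $Z\supseteq U$ exactly when
$P\cap U\subseteq K\subseteq P$. As in the original statement, marked
states and nondeterministic supervisors are allowed. For finite
automata, the same argument also justifies the known polynomial
existence test.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Bisimulation \citep{park,milner} identifies two systems when each can
keep answering the moves of the other. It records the choices that
remain open after a sequence of events, which the generated language
does not. This makes it a natural control objective for nondeterministic
discrete event systems.

Several existence conditions are known for this objective. \citet{zkj}
proved a small model theorem for nondeterministic plants and
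specifications, a setting later taken up by \citet{takai}. \citet{zk}
characterized the specifications that a deterministic supervisor can
enforce, and \citet{slcdec} extended their condition to decentralized
control. \citet{wang} treated the more general objective of
covariant-contravariant simulation, using families of sets of state
pairs. For a deterministic specification and arbitrary supervisors,
\citet[Theorem~1]{slc} found a much plainer condition, synchronous
simulation-based controllability. Their proof, the simplest known to us,
builds and verifies one relation for sufficiency and another for
necessity. In each direction it handles uncontrollable events by a
further argument about languages.

This paper reproves that theorem in full, with three simplifications.
First, no relation is built from the plant or the supervisor in the
proof of the theorem. A single simulation check, made for two arbitrary
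automata, serves both directions. Second, transitions, marking and
uncontrollable events are handled together by one equation between sets,
\[
P\cap Z=K,\qquad Z\supseteq U.
\]
Here $P$, $Z$ and $K$ are what the plant, the supervisor and the
specification offer after a string, and $U$ is the set of uncontrollable
events. A solution forces $P\cap U\subseteq K\subseteq P$, and under
these inclusions $Z=K\cup U$ is a solution. The two inclusions are the
two clauses of the existence condition. Third, the correctness of the
existence test, a separate theorem in \citet{slc}, follows at once.

The ingredients are not new. Ready sets come from process theory
\citep{oh}, and the collapse of behavioral equivalences under
determinism is classical \citep{engelfriet,glabbeek}. The two inclusions
are what Algorithm~1 of \citet{slc} tests. For deterministic plants, and
apart from marking, they describe the partial bisimulations of
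\citet{rutten}. Our contribution is to put the control objective itself
in the same local form, so that the theorem becomes the set equation
above.

Section~2 fixes the definitions, Section~3 contains the proof, Section~4
derives the test, and Section~5 concludes.

\section{Preliminary and Problem Formulation}

\subsection{Preliminary Results}

All automata share an event set $\Sigma$, in which $\Su$ is the subset
of uncontrollable events. An automaton $A$ has a set of states, one
initial state, a set of marked states, and transitions
$a\xrightarrow{\sigma}a'$ with $\sigma\in\Sigma$. It is deterministic if
each state has at most one $\sigma$-successor for each $\sigma$. For
$s\in\Sigma^*$, let $A(s)$ be the set of states reached from the initial
state by $s$, and let $L(A)=\{s\mid A(s)\neq\emptyset\}$. Finiteness is
assumed only in Section~4.

\begin{Definition}
The states of the parallel composition $A\|B$ are the pairs $(a,b)$ of a
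state of $A$ and a state of $B$. A pair is initial (marked) when both
components are initial (marked), and
$(a,b)\xrightarrow{\sigma}(a',b')$ when $a\xrightarrow{\sigma}a'$ and
$b\xrightarrow{\sigma}b'$.
\end{Definition}

\begin{Definition}
The set of synchronized pairs of $A$ and $B$ is
\[
\Syn(A,B)=\bigcup_{s\in\Sigma^*}A(s)\times B(s).
\]
\end{Definition}

This is the synchronized state map of \citet{zkj}, written as a
relation.

\begin{Definition}
A simulation from $A$ to $B$ is a relation $\phi$ between their states
that contains the pair of initial states and satisfies, for every
$(a,b)\in\phi$:
\begin{enumerate}
\item[(i)] each move $a\xrightarrow{\sigma}a'$ has an answer
$b\xrightarrow{\sigma}b'$ with $(a',b')\in\phi$;
\item[(ii)] if $a$ is marked, then so is $b$.
\end{enumerate}
If $\phi^{-1}$ is also a simulation from $B$ to $A$, then $\phi$ is a
bisimulation, and we write $A\cong B$.
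\end{Definition}

If there is a simulation from $A$ to $B$, then answering a run of $A$
move by move shows that $L(A)\subseteq L(B)$.

\subsection{A Motivating Example}\label{sec:ex}

A workshop $G$ waits in state $x_0$. The arrival of a job, which is the
only uncontrollable event $w$, sends it nondeterministically to $x_1$ or
$x_2$. Normal service $n$ is possible in both states, and express
service $e$ only in $x_1$. Either service returns the workshop to $x_0$.
The specification $R_1$ is the cycle
$q_0\xrightarrow{w}q_1\xrightarrow{n}q_0$, and $R_2$ has the further
transition $q_1\xrightarrow{e}q_0$. The states $x_0$ and $q_0$ are
initial and are the only marked states.

The relation $\{(q_0,x_0),(q_1,x_1)\}$ is a simulation from each $R_i$
to $G$, and even $L(R_2)=L(G)$. Yet $R_2$ cannot be enforced, because no
supervisor can prevent the move to $x_2$ or supply express service
there. This suggests comparing what the specification offers after a
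string with what \emph{each} plant state reached by that string offers.

\subsection{Problem Formulation}

From now on $G$ is the plant, $R$ is a deterministic specification and
$S$ is a supervisor. Their state sets are $X$, $Q$ and $Y$. Both $G$ and
$S$ may be nondeterministic. The next two definitions are those of
\citet{slc}.

\begin{Definition}
$S$ is a bisimilarity enforcing supervisor for $G$ and $R$ if
$G\|S\cong R$ and every state of $S$ has a $\sigma$-successor for every
$\sigma\in\Su$.
\end{Definition}

\begin{Definition}
A simulation from $A$ to $B$ is synchronous if it contains $\Syn(A,B)$.
The specification $R$ is synchronously simulation-based controllable
with respect to $G$ and $\Su$ if
\begin{enumerate}
\item[(i)] there is a synchronous simulation from $R$ to $G$, and
\item[(ii)] $L(R)\Su\cap L(G)\subseteq L(R)$.
\end{enumerate}
\end{Definition}

Clause (ii) is language controllability \citep{rw}. The inclusion
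$L(R)\subseteq L(G)$, which usually accompanies it, follows from (i).

\medskip
\noindent{\bf Problem 1:} Show that this condition is equivalent to the
existence of a bisimilarity enforcing supervisor, and exhibit one.

\noindent{\bf Problem 2:} Decide the condition for finite automata.

\section{Supervisory Control for Bisimilarity}

This section settles Problem~1. We record marking by a symbol
$\checkmark\notin\Sigma$, in the way termination is recorded in CSP
\citep{hoare}.

\begin{Definition}
The ready set $\Gamma_A(a)$ of a state $a$ of $A$ consists of the events
$\sigma$ for which $a$ has a $\sigma$-successor, together with
$\checkmark$ if $a$ is marked.
\end{Definition}

By the definition of parallel composition,
\begin{equation}\label{eq:prod}
(G\|S)(s)=G(s)\times S(s),\qquad
\Gamma_{G\|S}(x,y)=\Gamma_G(x)\cap\Gamma_S(y).
\end{equation}
Each notion in the theorem is a comparison of ready sets.

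\begin{Lemma}\label{lem}
Let $A$ and $B$ be automata, and let $(a,b)$ range over $\Syn(A,B)$.
\begin{enumerate}
\item[(a)] There is a synchronous simulation from $A$ to $B$ iff
$\Gamma_A(a)\subseteq\Gamma_B(b)$ for all $(a,b)$.
\item[(b)] If $B$ is deterministic, then $A\cong B$ iff
$\Gamma_A(a)=\Gamma_B(b)$ for all $(a,b)$.
\item[(c)] If $A$ is deterministic, then
$L(A)\Su\cap L(B)\subseteq L(A)$ iff
$\Gamma_B(b)\cap\Su\subseteq\Gamma_A(a)$ for all $(a,b)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Every pair in a simulation satisfies the inclusion. Conversely, if
the inclusion holds on $\Syn(A,B)$, then $\Syn(A,B)$ is itself a
simulation. It contains the initial pair and preserves marking. If $a$
has a $\sigma$-move, then so does $b$, and the targets of any two such
moves are again synchronized.

(b) If the ready sets agree, then by the argument just given $\Syn(A,B)$
and its inverse $\Syn(B,A)$ are simulations. Conversely, ready sets
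agree on every pair of a bisimulation $\phi$, and
$A(s)\times B(s)\subseteq\phi$ by induction on $s$. Indeed, $\phi$
contains the initial pair. If $(a,b)\in\phi$, $a\xrightarrow{\sigma}a'$
and $b\xrightarrow{\sigma}b'$, then the second move is the only possible
answer to the first, so $(a',b')\in\phi$.

(c) Let $s\in L(A)$, so that $A(s)=\{a\}$ for some $a$. Then
$s\sigma\in L(A)$ iff $\sigma\in\Gamma_A(a)$, and $s\sigma\in L(B)$ iff
$\sigma\in\Gamma_B(b)$ for some $b\in B(s)$. \qed
\end{proof}

\begin{Theorem}[\citealp{slc}]\label{thm}
Let $G$ be a plant and $R$ a deterministic specification. A bisimilarity
enforcing supervisor for $G$ and $R$ exists if and only if $R$ is
synchronously simulation-based controllable with respect to $G$ and
$\Su$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem}(a) and (c), the condition on $R$ says that
\begin{equation}\label{eq:incl}
\Gamma_G(x)\cap\Su\subseteq\Gamma_R(q)\subseteq\Gamma_G(x)
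\end{equation}
for all $s\in\Sigma^*$, $x\in G(s)$ and $q\in R(s)$. By
Lemma~\ref{lem}(b) and \eqref{eq:prod}, $G\|S\cong R$ says that
\begin{equation}\label{eq:set}
\Gamma_G(x)\cap\Gamma_S(y)=\Gamma_R(q)
\end{equation}
for all $s\in\Sigma^*$, $x\in G(s)$, $y\in S(s)$ and $q\in R(s)$.

For sufficiency, obtain $S$ from $R$ by adding at each state a self-loop
for each uncontrollable event that is missing there. Then
$\Gamma_S(q)=\Gamma_R(q)\cup\Su$ for all $q\in Q$. Since $S$ is
deterministic and extends $R$, we have $y=q$ in \eqref{eq:set}. The left
side of \eqref{eq:set} is thus $\Gamma_G(x)\cap(\Gamma_R(q)\cup\Su)$,
which equals $\Gamma_R(q)$ by \eqref{eq:incl}.

For necessity, let $S$ be a bisimilarity enforcing supervisor, and let
$x\in G(s)$ and $q\in R(s)$. Since $s\in L(R)\subseteq L(G\|S)$, there
is some $y\in S(s)$. Now \eqref{eq:set} and $\Su\subseteq\Gamma_S(y)$
give \eqref{eq:incl}. \qed
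\end{proof}

\begin{Remark}
The proof in \citet{slc} has five steps:
\begin{enumerate}
\item[(1)] a relation between $G\|R$ and $R$ is checked to be a
simulation in both directions;
\item[(2)] completing $R$ to a supervisor is shown not to change the
composition;
\item[(3)] a given bisimulation is projected to a simulation from $R$ to
$G$;
\item[(4)] this projection is shown, by contradiction, to be
synchronous;
\item[(5)] controllability of $L(R)$ is deduced from that of $L(G\|S)$.
\end{enumerate}
Here the three simulation checks of steps (1) and (3) are replaced by
the one in Lemma~\ref{lem}(a), and neither $G\|R$ nor a projection is
used. Steps (2) and (5) are absorbed into the passage between
\eqref{eq:incl} and \eqref{eq:set}. What remains of step (4) is the
induction in Lemma~\ref{lem}(b) and the choice of $y$. The observation
that one such $y$ can be paired with every $x\in G(s)$ comes from their
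proof.
\end{Remark}

\begin{Remark}
Completion by self-loops is a standard device. \citet{slc} instead send
the missing uncontrollable events to a new state, at which all
uncontrollable events loop. Their supervisor is also deterministic,
extends $R$ and has ready set $\Gamma_R(q)\cup\Su$ at each $q\in Q$, so
the sufficiency argument covers it unchanged.
\end{Remark}

\begin{Example}
In Section~\ref{sec:ex}, the synchronized pairs of either specification
with $G$ are $(q_0,x_0)$, $(q_1,x_1)$ and $(q_1,x_2)$. The ready sets of
the plant at these pairs are $\{w,\checkmark\}$, $\{n,e\}$ and $\{n\}$.
Those of $R_1$ are $\{w,\checkmark\}$, $\{n\}$ and $\{n\}$, so
\eqref{eq:incl} holds, and adding a $w$-loop at $q_1$ gives a
supervisor. For $R_2$, condition \eqref{eq:incl} fails at $(q_1,x_2)$.

The same plant shows that the theorem needs $R$ to be deterministic. The
specification $G$ itself is enforced by a supervisor with one marked
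state that enables every event. But $(x_1,x_2)\in\Syn(G,G)$ and
$\Gamma_G(x_1)\not\subseteq\Gamma_G(x_2)$, so there is no synchronous
simulation from $G$ to $G$.
\end{Example}

\section{A Test Algorithm for Supervisor Existence}

Condition \eqref{eq:incl} also answers Problem~2.

\begin{Algorithm}\label{alg}
Search the reachable states $(q,x)$ of $R\|G$. Accept if all of them
satisfy \eqref{eq:incl}, and reject otherwise.
\end{Algorithm}

\begin{Corollary}
Let $X$, $Q$ and $\Sigma$ be finite, and let $R$ be deterministic. Then
Algorithm~\ref{alg} decides in time $O(|X|^2|Q||\Sigma|)$ whether a
bisimilarity enforcing supervisor for $G$ and $R$ exists.
\end{Corollary}

\begin{proof}
The reachable states of $R\|G$ form the set $\Syn(R,G)$, so correctness
is contained in the proof of Theorem~\ref{thm}. There are at most
$|Q||X|$ such states. Each is tested in time $O(|\Sigma|)$ and, since
$R$ is deterministic, has at most $|X||\Sigma|$ outgoing transitions.
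\qed
\end{proof}

\begin{Remark}
This is the test of \citet[Algorithm~1 and Theorem~2]{slc}, written
without their two error states. They state the bound
$O(|X|^2|Q|^2|\Sigma|)$. The factor $|Q|$ is saved only by counting
transitions more closely.
\end{Remark}

\section{Conclusion}

Bisimilarity to a deterministic automaton is equality of ready sets on
synchronized pairs, and parallel composition intersects ready sets. For
a deterministic specification under full observation, supervisor
existence therefore reduces to a set equation. Its solvability condition
is the synchronous simulation-based controllability of Sun, Lin and
Chen, and its least solution gives a supervisor. For finite automata,
checking the condition pair by pair is their existence test.

\end{document}
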